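\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{mainproblem}{Main Problem}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\Hd}{\breve{H}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Stable Parameterized Rational Models near Balanced Truncation Accuracy: A Closed Form and Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameterized reduced models are often sought as ratios of polynomials in frequency and in $k$ real parameters, with a scalar denominator that is stable on the whole parameter domain. We ask how accurate such a model can be at a given order $\nu$, and what degree in the parameters this takes. We give a closed formula, a weighted average of all order-$\nu$ truncations of a balanced realization, that is polynomial in the parameters and stable by construction. Let the target have $m$ inputs and be a polynomial of degree $n$ in $z=(1-s)/(1+s)$ and of degree $d$ in each parameter. Then the formula meets the balanced truncation error bound at every parameter value, up to a factor $1+\varepsilon$ and an arbitrarily small additive term, with parameter degree $O_\varepsilon(\nu d\log(2nm))$. No gap between Hankel singular values is assumed. Versions are given for state-space models with polynomial generalized Gramians and for sufficiently regular targets that are holomorphic in the parameters. Conversely, for $\nu\geq4$, large $n\geq\nu^5$ and $d$ at least a multiple of $\log\nu$, some scalar targets require parameter degree $\Omega(\nu d\log n/\log\nu)$. This holds even for unstable models whose order exceeds $\nu$ by a fixed factor.
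\end{abstract}

\section{Introduction}
A reduced model of a linear time-invariant system should be stable, accurate and of low order. For a single system, balanced truncation provides all three properties. It returns a stable model of any prescribed order $\nu$ whose $\mathcal{H}_\infty$ error is at most twice the sum of the neglected Hankel singular values \cite{enns,glover}. This bound tells the user beforehand what an order-$\nu$ model can achieve.

In design problems the transfer function $\Hd(s,\vt)$ also depends on parameters $\vt\in[0,1]^k$, and one model must serve for all of their values. The Parameterized Sanathanan--Koerner (PSK) iteration \cite{triverio}, the parametric Loewner framework \cite{ionita} and the pAAA algorithm \cite{paaa} look for it among multivariate rational functions
\begin{equation}\label{eq:bary}
H(s,\vt)=\frac{\alpha_0(\vt)+\sum_{i=1}^{\nu}\frac{\alpha_i(\vt)}{s-s_i}}{\beta_0(\vt)+\sum_{i=1}^{\nu}\frac{\beta_i(\vt)}{s-s_i}},
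\end{equation}
where the $s_i$ are fixed basis poles. Stability on the whole domain can be imposed by convex sufficient conditions \cite{bradde}. Carlucci \cite{carlucci} recently characterized the stable models \eqref{eq:bary} exactly, and showed by experiments that local optimization over this larger set improves accuracy.

These works do not say how good the best stable model is. The classical theory cannot simply be applied for each $\vt$. Balanced truncation is in general discontinuous where the $\nu$-th and $(\nu+1)$-th singular values cross, and elsewhere it is not rational in $\vt$. Thus there are two open quantities: the accuracy available at order $\nu$, and the degree of $\alpha_i(\vt)$, $\beta_i(\vt)$ needed to reach it.

We show that the balanced truncation bound essentially survives, at the same order and for any number of parameters, and we bound the degree explicitly. For polynomial targets, the parameter degree of the target is multiplied by $\nu$ and by a logarithm. A lower bound shows that, in a wide range of sizes, this cannot be improved by more than a factor $O(\log\nu)$.

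\subsection{Notation and Definitions}
The imaginary unit is $\jj$, the unit circle is $\T$, and $M^*$ is the conjugate transpose of $M$. The principal submatrix with index set $I$ is $M_I$. The sum of the principal minors of size $i$ is $e_i(M)$, so that
\[
\det(\eye+\zeta M)=\textstyle\sum_i e_i(M)\zeta^i,\qquad e_0(M)=1.
\]
This quantity is invariant under similarity, and it is affine along rank-one perturbations of $M$. Matrix norms are spectral unless stated otherwise. Degrees in $\vt$ refer to each variable separately.

We use the variable $z=(1-s)/(1+s)$, which maps the closed right half-plane with infinity onto the closed unit disk, and we write $\Hd(z,\vt)$ for the target. The norm $\|\cdot\|_\infty$ is the supremum over $z\in\T$. If $\Hd=\sum_{i\geq0}h_i(\vt)z^i$, its Hankel matrix is $\Gamma(\vt)=(h_{i+j-1}(\vt))_{i,j\geq1}$. Its singular values are $\sigma_1(\vt)\geq\sigma_2(\vt)\geq\cdots$, and the \emph{tail} is
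\[
\tau_\nu(\vt)=\sum_{j>\nu}\sigma_j(\vt).
\]
The tail is the distance in nuclear norm from $\Gamma(\vt)$ to the matrices of rank at most $\nu$.

\subsection{Model Structure and Complexity}
A \emph{model of order $\nu$ and parameter degree $\delta$} is a ratio $H=p/q$, where $p(z,\vt)$ and $q(z,\vt)$ are polynomials of degree at most $\nu$ in $z$ and at most $\delta$ in $\vt$. The denominator $q$ is scalar. The model is \emph{stable} if
\[
q(z,\vt)\neq0\qquad\text{for }|z|\leq1,\ \vt\in[0,1]^k.
\]
Choose any distinct $s_i$ with $\re s_i<0$. Multiplying $p$ and $q$ by $(1+s)^\nu/\prod_i(s-s_i)$ gives the form \eqref{eq:bary} with polynomials $\alpha_i,\beta_i$ of degree at most $\delta$, and our notion of stability becomes that of \cite{carlucci}.

As in \cite{carlucci}, several inputs and outputs are handled by a matrix numerator. The order is then the degree of the common denominator, and the McMillan degree may be larger.

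\section{Problem Statement}
There are two natural measures of the complexity of a target. Freezing $\vt$ gives the tail $\tau_\nu(\vt)$, which governs the order. Freezing $z$ gives the degree $d$ needed to describe the dependence on $\vt$. For exactly rational data, the degrees in the separate variables determine the joint degrees, and the Loewner framework uses this fact \cite{ionita}. We seek the corresponding statement for stable approximation.

\begin{mainproblem}
Let $\Hd$ have degree $d$ in $\vt$. Given $\nu$, construct a stable model of order $\nu$ whose error at each $\vt\in[0,1]^k$ is bounded by approximately $2\tau_\nu(\vt)$, and determine how large its parameter degree has to be.
\end{mainproblem}

The order is held fixed because it sets the size of the system that is simulated once $\vt$ has been chosen.

\subsection{Outline and Contributions}
\begin{itemize}
\item[a)] Section \ref{sec:background} recalls balanced truncation and reviews its parametric variants.
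\item[b)] Section \ref{sec:formula} gives the closed formula. Theorem \ref{thm:formula} proves its stability and its error bound, and Proposition \ref{prop:passive} gives a condition under which it preserves passivity.
\item[c)] Section \ref{sec:upper} derives the degree bound for polynomial targets (Theorem \ref{thm:upper}) and for holomorphic ones (Corollary \ref{cor:analytic}).
\item[d)] Section \ref{sec:lower} gives the lower bound (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, these are the first bounds on the parameter degree of stable fixed-order models at this accuracy that need no separation of singular values. The main tool is a Schwarz lemma for stable polynomials, in which perturbations are measured in the Hankel norm (Lemma \ref{lem:schwarz}).

\section{Preliminaries and Background}\label{sec:background}
\subsection{Gramians and Balanced Truncation}
Consider a realization with $N$ states,
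\begin{equation}\label{eq:ss}
\Hd(z,\vt)=D+zC(\eye-zA)^{-1}B,
\end{equation}
whose matrices depend on $\vt$. We call Hermitian matrices $P(\vt),Q(\vt)\succ0$ \emph{generalized Gramians with rate} $r\in(0,1)$ if, on $[0,1]^k$,
\begin{equation}\label{eq:lyap}
APA^*+BB^*\preceq P,\qquad A^*QA+C^*C\preceq Q,\qquad APA^*\preceq r^2P.
\end{equation}
For fixed $r$ and polynomial data, these are robust linear matrix inequalities of the type treated by Bernstein relaxation in \cite{bradde,carlucci}.

Let $\hs_1(\vt)\geq\dots\geq\hs_N(\vt)>0$ be the square roots of the eigenvalues of $PQ$. For each fixed $\vt$ there are \emph{balanced} state coordinates, in which $P=Q=\Sigma=\diag(\hs_i)$. Keeping the first $\nu$ states gives a stable model with error at most $2\sum_{j>\nu}\hs_j$ \cite{enns,glover,hinrichsen}.

\subsection{Review of Parametric Approaches}
A survey is given in \cite{survey}. Interpolating locally reduced transfer functions \cite{baur} preserves stability and admits error estimates, but it multiplies the order by the number of nodes. Truncation with constant structured Gramians \cite{beck} has a global bound, expressed by structured singular values rather than by $\sigma_j(\vt)$.

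Parameter-dependent balancing \cite{wood} and its Taylor expansion \cite{wittmuess} keep the order. They rely on a smooth balancing transformation, whose behavior depends on the separation of the singular values. Holomorphic interpolatory bases are constructed in \cite{gosea}. The quasi-convex method of \cite{sou} also keeps the order, but it obtains the stable denominator by a spectral factorization at each $\vt$, which is not polynomial in $\vt$. For matrix families without dynamics, smooth low-rank approximations are studied in \cite{kressner}.

Three ideas used below come from other areas. Weighting subsets by determinants is volume sampling \cite{deshpande}. Taking powers to sharpen singular values is the power scheme of randomized linear algebra \cite{hmt}. The fact that suitable averages of determinants have their zeros in a prescribed region is central to \cite{choe,mss}.

\section{Stable Models in Closed Form}\label{sec:formula}
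\subsection{Averaged Truncation}
Balanced truncation fails to be polynomial because it selects one set of $\nu$ states. We use all sets $I$ of that size, and give large weight to those with large singular values. In balanced coordinates, and for an integer $\ell\geq1$, the denominator is
\begin{equation}\label{eq:average}
q=\sum_{|I|=\nu}\Big(\prod_{i\in I}\hs_i^{2\ell}\Big)\det(\eye-zA_I).
\end{equation}
The numerators of the truncations are averaged with the same weights.

The sum \eqref{eq:average} equals $e_\nu(\Sigma^{2\ell}(\eye-zA))$. A change of state coordinates acts on $PQ$ and on $A$ by the same similarity, so the balancing transformation drops out. In arbitrary coordinates, we define
\begin{equation}\label{eq:model}
\begin{aligned}
X&=(PQ)^\ell,\qquad q=e_\nu\big(X(\eye-zA)\big),\\
p_{ab}&=(D_{ab}-1)\,q+e_\nu\big(X(\eye-zA+zB_bC_a)\big),
\end{aligned}
\end{equation}
where $B_b$ is the $b$-th column of $B$ and $C_a$ is the $a$-th row of $C$. Only sums and products of the data occur, and real data give a real model.

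Two things need proof. A positive combination of stable polynomials is in general unstable. Moreover, the terms of \eqref{eq:average} have different phases on $\T$, so $p/q$ is not a convex combination of truncated models.

\begin{theorem}\label{thm:formula}
Let $A,B,C,D,P,Q$ be polynomial in $\vt$, with $P,Q\succ0$ satisfying \eqref{eq:lyap} on $[0,1]^k$. Let $1\leq\nu\leq N$, $\ell\geq1$ and $\kappa=(1+r)/(1-r)$. Then \eqref{eq:model} defines a model $H=p/q$ of order $\nu$ with the following properties.
\begin{itemize}
\item[a)] If $A,B,C,D$ have degree at most $d$ and $PQ$ has degree at most $2d$, then $H$ has parameter degree $2(\ell+1)\nu d$.
\item[b)] $q(z,\vt)\neq0$ for $|z|<1/r$ and $\vt\in[0,1]^k$. In particular, $H$ is stable.
\item[c)] For every $\vt\in[0,1]^k$,
\begin{equation}\label{eq:mainbound}
\|\Hd(\cdot,\vt)-H(\cdot,\vt)\|_\infty\leq2\,\big(22\,\ell N^3\kappa^2\big)^{\frac1{2\ell}}\sum_{j>\nu}\hs_j(\vt).
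\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:formula}.
\end{proof}

The constant in \eqref{eq:mainbound} tends to the classical value $2$ as $\ell\to\infty$. It is already bounded when $\ell$ is of order $\log(N\kappa)$. It does not depend on $k$, on the sizes of the singular values, or on the gaps between them.

\subsection{Passivity}
Scattering models of interconnects must also be contractive. The formula preserves this property when $Q$ certifies it.

\begin{proposition}\label{prop:passive}
In the setting of Theorem \ref{thm:formula}, assume also that on $[0,1]^k$
\begin{equation}\label{eq:brl}
\begin{pmatrix}A&B\\C&D\end{pmatrix}^*\begin{pmatrix}Q&0\\0&\eye\end{pmatrix}\begin{pmatrix}A&B\\C&D\end{pmatrix}\preceq\begin{pmatrix}Q&0\\0&\eye\end{pmatrix}.
\end{equation}
Then $\|H(\cdot,\vt)\|_\infty\leq1$ for all $\vt\in[0,1]^k$.
\end{proposition}
\begin{proof}
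See Appendix \ref{app:passive}.
\end{proof}

\section{Parameter Degree}
\subsection{Upper Bound}\label{sec:upper}
For a polynomial target, suitable Gramians can be written down, and the bound involves the true Hankel singular values.

\begin{theorem}\label{thm:upper}
Let $\Hd=\sum_{i=0}^nh_i(\vt)z^i$ have $m$ inputs and polynomial coefficients of degree at most $d$. Let $1\leq\nu\leq n$, $\ell\geq1$ and $\eta>0$. There is a stable model $H$ of order $\nu$ and parameter degree $\delta=2(\ell+1)\nu d$ such that
\begin{equation}\label{eq:fir}
\|\Hd(\cdot,\vt)-H(\cdot,\vt)\|_\infty\leq2\,\big(1500\,\ell^3(nm)^5\big)^{\frac1{2\ell}}\,\tau_\nu(\vt)+\eta
\qquad\forall\,\vt\in[0,1]^k.
\end{equation}
In particular:
\begin{itemize}
\item[a)] for $0<\varepsilon\leq1$, the bound $(2+\varepsilon)\tau_\nu(\vt)+\eta$ holds with $\delta=O\big(\varepsilon^{-1}\nu d\log(2nm/\varepsilon)\big)$, where the implied constant is absolute;
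\item[b)] for $2\leq K\leq nm$, the bound $2K\tau_\nu(\vt)+\eta$ holds with $\delta\leq52\,\nu d\log(nm)/\log K$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The degree does not depend on $\eta$. This term comes from a regularization that keeps $q$ nonzero where the rank of $\Gamma(\vt)$ falls below $\nu$. Since $n$ enters only through its logarithm, a non-polynomial target can first be replaced by a long expansion.

\begin{corollary}\label{cor:analytic}
Let $\Hd=\sum_{i\geq0}h_i(\vt)z^i$, where the $h_i$ are holomorphic and bounded on a common complex neighborhood $U$ of $[0,1]^k$. Fix $0<\varepsilon\leq1$. In each of the following cases, for all $\nu\geq1$ and $0<\eta\leq1/10$, there is a stable model of order $\nu$ with error at most $(2+\varepsilon)\tau_\nu(\vt)+\eta$ at every $\vt$ and with the stated parameter degree.
\begin{itemize}
\item[a)] If $\sup_U\|h_i\|=O(i^{-3})$, then $\delta=O\big(\nu\log^2(1/\eta)\big)$.
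\item[b)] If $\sup_U\|h_i\|$ decays geometrically, then $\delta=O\big(\nu\log(1/\eta)\log\log(1/\eta)\big)$.
\end{itemize}
The implied constants depend only on $\Hd$, $U$ and $\varepsilon$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
Consider a scalar target as in b). Suppose that for each $\nu$ and each separate $\vt$ it has a stable order-$\nu$ approximant with error $O(e^{-c\nu})$, uniformly in $\vt$. No relation between these approximants is assumed. Then $\sigma_{\nu+1}=O(e^{-c\nu})$, and hence $\tau_\nu=O(e^{-c\nu})$. Taking $\eta=e^{-c\nu}$ shows that stable models \eqref{eq:bary} attain the same uniform error $O(e^{-c\nu})$ with $\delta=O(\nu^2\log\nu)$.
\end{remark}

\subsection{Lower Bound}\label{sec:lower}
One might expect order $O(\nu)$ and parameter degree $O(d)$ to be enough, since these suffice in the separate variables. They are not enough. A target can switch a whole group of poles on and off through one scalar coefficient. A model of low order has to move its poles from one group to the next, and each pole that moves costs degree.

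\begin{theorem}\label{thm:lower}
For each integer $L\geq1$ there are constants $c_L,C_L>0$ with the following property. Let $k=1$ and
\[
\nu\geq4,\qquad n\geq\max\{C_L,\nu^5\},\qquad2\leq K\leq n,\qquad d\geq C_L\log(K\nu).
\]
There is a scalar real polynomial $\Hd$, of degree at most $n$ in $z$ and at most $d$ in $\vartheta$, such that:
\begin{itemize}
\item[a)] $2K\tau_\nu(\vartheta)\leq1/16$ for all $\vartheta\in[0,1]$;
\item[b)] if $p$ and $q\not\equiv0$ have degree at most $L\nu$ in $z$ and at most $\delta$ in $\vartheta$, and $|q\Hd-p|\leq|q|/8$ on $\T\times[0,1]$, then
\begin{equation}\label{eq:lower}
\delta\geq c_L\,\nu d\,\frac{\log n}{\log(K\nu)}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In the range of Theorem \ref{thm:lower}, the worst-case parameter degree needed for the error $2K\max_\vartheta\tau_\nu+\eta$, with $\eta$ small, is therefore
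\[
\Theta\Big(\nu d\,\frac{\log n}{\log K}\Big)\qquad\text{when }\nu\leq K\leq n.
\]
For $2\leq K<\nu$ the two bounds differ by a factor $O(\log\nu)$. The upper bound is attained by stable models of order $\nu$. The lower bound allows unstable models of order $L\nu$, so it also applies to unconstrained PSK, Loewner and pAAA models once their denominators are cleared.

For $k>1$, the target $\Hd(z,\vartheta_1\cdots\vartheta_k)$ forces \eqref{eq:lower} in every variable. This is seen by setting the other variables equal to one.

\section{Conclusions and Outlook}
For polynomial targets, and for the holomorphic targets of Corollary \ref{cor:analytic}, the stable models \eqref{eq:bary} characterized in \cite{carlucci} come arbitrarily close to the balanced truncation bound at the same order. Crossings of singular values are no obstacle. The cost lies in the parameter degree. In the worst case, and in the range of Theorem \ref{thm:lower}, all but a factor $O(\log\nu)$ of this cost remains when stability is dropped.

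Formula \eqref{eq:model} needs a realization or a polynomial approximant of the target, and it does not solve the least-squares problem of \cite{carlucci}. We have not tested it numerically, and the powers $(PQ)^\ell$ will need care in floating point arithmetic. The factor $\log\nu$ between the two bounds for constant $K$ remains open.

\begin{appendices}
\section{Proof of Theorem \ref{thm:formula}}\label{app:formula}
We begin with two lemmas on matrices with spectrum in a half-plane. The first is classical.

\begin{lemma}\label{lem:halfplane}
If the eigenvalues of $M\in\mathbb{C}^{N\times N}$ have positive real parts, then $e_i(M)\neq0$ and $\re\big(e_i(M)/e_{i-1}(M)\big)>0$ for $1\leq i\leq N$.
\end{lemma}
\begin{proof}
The polynomial $f(\zeta)=\det(\eye+\zeta M)$ has degree $N$, and its zeros lie in the open left half-plane. By the Gauss--Lucas theorem, so do the zeros $\zeta_l$ of $f^{(i-1)}$. Hence $f^{(i-1)}(0)\neq0$, and
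\[
i\,\frac{e_i(M)}{e_{i-1}(M)}=\frac{f^{(i)}(0)}{f^{(i-1)}(0)}=-\sum_l\frac1{\zeta_l}
\]
has positive real part.
\end{proof}

The second lemma uses Nehari's theorem in rational form \cite{glover}. It states the following. If $g$ is strictly proper, has its poles in the open left half-plane, and has Hankel norm less than $\gamma'$, then some proper rational $f$ with poles in the open right half-plane satisfies $|g+f|\leq\gamma'$ on the imaginary axis.

\begin{lemma}\label{lem:schwarz}
Let $M$ be as in Lemma \ref{lem:halfplane}, let $b$ be a column and $c$ a row. Suppose that $P',Q'\succ0$ satisfy
\[
MP'+P'M^*\succeq bb^*,\qquad M^*Q'+Q'M\succeq c^*c,\qquad\lambda_{\max}(P'Q')\leq\gamma^2.
\]
Then, for $1\leq i\leq N$,
\[
\left|\frac{d}{dt}\Big|_{t=0}\log\frac{e_i(M+tbc)}{e_{i-1}(M+tbc)}\right|\leq2\gamma.
\]
\end{lemma}
\begin{proof}
Put $\chi(\zeta)=\det(\zeta\eye+M)$ and $g(\zeta)=c(\zeta\eye+M)^{-1}b$, so that
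\begin{equation}\label{eq:rankone}
\det(\zeta\eye+M+tbc)=\chi+t\chi g.
\end{equation}
The Gramians of $g$ are bounded by $P'$ and $Q'$, so its Hankel norm is at most $\gamma$. Fix $\gamma'>\gamma$ and take $f$ from Nehari's theorem. We construct a family of stable polynomials, defined for $|t|<1/\gamma'$, that agrees with \eqref{eq:rankone} to first order.

The function $F_t=\chi\cdot(1+t(g+f))$ is holomorphic in the closed left half-plane. For $|t|\leq t_0<1/\gamma'$, we have $|t(g+f)|<1$ on the boundary of every sufficiently large left half-disk. By Rouch\'e's theorem, $F_t$ has exactly $N$ zeros in the closed left half-plane, and all lie in the interior of a fixed half-disk. Let $\chi_t$ be the monic polynomial with these zeros. Contour integration shows that its coefficients are holomorphic in $t$, and that $U_t=F_t/\chi_t$ is jointly holomorphic in $t$ and $\zeta$. Also $\chi_0=\chi$ and $U_0=1$.

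Differentiating $F_t=\chi_tU_t$ at $t=0$ gives
\[
\chi g-\dot\chi_0=\chi\cdot(\dot U_0-f).
\]
The left side is a polynomial of degree less than $N$. The right side vanishes at all $N$ zeros of $\chi$, counted with multiplicity. Hence $\dot\chi_0=\chi g$, as in \eqref{eq:rankone}.

Let $\psi(t)$ be the ratio of the coefficients of $\zeta^{N-i}$ and $\zeta^{N-i+1}$ in $\chi_t$. The derivative to be estimated is $\psi'(0)/\psi(0)$. By Lemma \ref{lem:halfplane}, $\re\psi>0$ for $|t|<1/\gamma'$. The Schwarz lemma gives $|\psi'(0)|\leq2\gamma'\re\psi(0)$. Now let $\gamma'$ decrease to $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The arguments of $e_\nu$ in \eqref{eq:model} are affine in $z$, so the order is $\nu$. Under the assumptions of a), their degrees in $\vt$ are at most $(2\ell+1)d$ and $(2\ell+2)d$. Since $d+(2\ell+1)\nu d\leq2(\ell+1)\nu d$, statement a) follows.

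For b) and c), fix $\vt$ and use balanced coordinates, in which $X=\Sigma^{2\ell}$. Fix unit vectors $u,v$ and put $b=Bu$, $c=v^*C$.

\medskip\noindent\emph{Step 1: resolvent inequalities.}
Let $T=\eye-zA$. Then
\[
T\Sigma+\Sigma T^*=T\Sigma T^*+\Sigma-|z|^2A\Sigma A^*.
\]
By \eqref{eq:lyap}, this matrix is positive definite for $|z|<1/r$, and it dominates $bb^*$ for $|z|\leq1$. In the same way, $T^*\Sigma+\Sigma T\succeq c^*c$ for $|z|\leq1$. Put $R=T^{-1}$, $\tilde b=Rb$ and $\tilde c=cR$. Congruence gives
\begin{align}
&R\Sigma+\Sigma R^*\succ0&&(|z|<1/r),\label{eq:R1}\\
&R\Sigma+\Sigma R^*\succeq\tilde b\tilde b^*,\qquad R^*\Sigma+\Sigma R\succeq\tilde c^*\tilde c&&(|z|\leq1).\label{eq:R2}
\end{align}

\medskip\noindent\emph{Step 2: arbitrary weights.}
Let $y\in[0,\infty)^N$ have support $J$, and put $Y=\diag(y)$. For $0\leq\mu\leq|J|$ define
\[
f_\mu(y)=e_\mu(YR),\qquad g_\mu(y)=\frac{d}{dt}\Big|_{t=0}e_\mu\big(Y(R+t\tilde b\tilde c)\big),\qquad E_\mu(y)=\frac{g_\mu(y)}{f_\mu(y)}.
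\]
Both $f_\mu$ and $g_\mu$ are affine in each $y_i$, and only minors inside $J$ contribute to them. Set
\[
M=Y_JR_J,\qquad P'=Y_J\Sigma_J,\qquad Q'=Y_J^{-1}\Sigma_J.
\]
Because $\Sigma$ and $Y$ are diagonal,
\[
MP'+P'M^*=Y_J(R\Sigma+\Sigma R^*)_JY_J,\qquad M^*Q'+Q'M=(R^*\Sigma+\Sigma R)_J.
\]
By \eqref{eq:R1}, the spectrum of $M$ lies in the open right half-plane. Lemma \ref{lem:halfplane} then gives
\begin{equation}\label{eq:nonzero}
f_\mu(y)\neq0\qquad(|z|<1/r,\ \mu\leq|J|),
\end{equation}
so $E_\mu$ is well defined. By \eqref{eq:R2}, Lemma \ref{lem:schwarz} applies to the column $Y_J\tilde b_J$ and the row $\tilde c_J$, with $P'Q'=\Sigma_J^2$. Since $E_0=0$, for $|z|\leq1$ and $1\leq\mu\leq|J|$ we obtain
\begin{equation}\label{eq:step}
|E_\mu(y)-E_{\mu-1}(y)|\leq2\max_{i\in J}\hs_i,\qquad|E_\mu(y)|\leq2\mu\max_{i\in J}\hs_i.
\end{equation}

\medskip\noindent\emph{Step 3: stability and an error formula.}
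From now on, $y_i=\hs_i^{-2\ell}$. Thus $Y=X^{-1}$ and $y_1\leq\dots\leq y_N$. Every invertible $W$ satisfies $e_\nu(W)=\det W\cdot e_{N-\nu}(W^{-1})$. Hence $q=\det(XT)f_{N-\nu}(y)$, and \eqref{eq:nonzero} proves b).

Apply the same identity to $W_t=X(T+tbc)$, whose inverse is $(R-t\tilde b\tilde c)Y+O(t^2)$. This gives
\[
\frac{d}{dt}\Big|_{t=0}\log e_\nu(W_t)=cRb-E_{N-\nu}(y).
\]
As $e_\nu$ is affine along rank-one perturbations, \eqref{eq:model} says that
\[
p_{ab}=D_{ab}\,q+z\,\frac{d}{dt}\Big|_{t=0}e_\nu\big(X(T+tB_bC_a)\big).
\]
The derivative is linear in $B_bC_a$, so $v^*Hu=v^*Du+z\,\frac{d}{dt}\big|_{t=0}\log e_\nu(W_t)$. Therefore
\begin{equation}\label{eq:error}
v^*(\Hd-H)u=zE_{N-\nu}(y)=z\sum_{j=\nu}^{N-1}\big(E_{N-j}(y)-E_{N-j-1}(y)\big).
\end{equation}

\medskip\noindent\emph{Step 4: removing the large singular values.}
Inequality \eqref{eq:step} bounds each term of \eqref{eq:error} by $2\hs_1$. To improve this, we set the weights of the large singular values to zero, one at a time.

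Fix $j$ with $\nu\leq j<N$, and fix $\Lambda\geq1$. Let $i_*\leq j$ be the number of indices with $\hs_i>\Lambda\hs_{j+1}$. Let $y^{(i)}$ be $y$ with its first $i$ entries replaced by zero. We claim that, for $1\leq i\leq i_*$, $0\leq\mu\leq N-j$ and $|z|\leq1$,
\begin{equation}\label{eq:freeze}
|E_\mu(y^{(i-1)})-E_\mu(y^{(i)})|\leq4N^2\kappa^2\Lambda^{1-2\ell}\hs_{j+1}.
\end{equation}
This is trivial for $\mu=0$, so let $\mu\geq1$. Replace the $i$-th entry of $y^{(i)}$ by $\xi\geq0$. The resulting vector has at least $N-i\geq\mu$ positive entries. For this vector write
\[
f_\mu=f^0+\xi f^1,\qquad g_\mu=g^0+\xi g^1,\qquad E(\xi)=g_\mu/f_\mu.
\]

First we bound $w(z)=f^1/f^0$. By \eqref{eq:nonzero}, $w$ is holomorphic for $|z|<1/r$ and omits $(-\infty,0)$. At $z=0$ we have $R=\eye$. So $w(0)=S_{\mu-1}/S_\mu>0$, where $S_\mu$ is the elementary symmetric polynomial of degree $\mu$ in the entries of $y^{(i)}$. Every set of $\mu-1$ indices misses at least one of $j+1,\dots,N$, and the entry at that index is at least $y_{j+1}$. Hence $\mu S_\mu\geq y_{j+1}S_{\mu-1}$, that is, $w(0)\leq\mu/y_{j+1}$.

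By the open mapping theorem, $w$ also omits $0$. So $\sqrt w$ has positive real part in $|z|<1/r$ and is positive at the origin. The Schwarz lemma gives $|\sqrt{w(z)}|\leq\kappa\sqrt{w(0)}$ for $|z|\leq1$. Thus
\[
|w(z)|\leq\kappa^2N/y_{j+1}\qquad(|z|\leq1).
\]

Next, \eqref{eq:step} gives $|E(\xi)|\leq2N\hs_i$ for every $\xi\geq0$. The same bound holds for the limit $E(\infty)=g^1/f^1$. Dividing $g^0+\xi g^1=E(\xi)(f^0+\xi f^1)$ by $f^0$ yields
\[
E(\xi)-E(0)=\xi\,w\,\big(E(\infty)-E(\xi)\big).
\]
At $\xi=y_i$, the modulus of the right side is at most
\[
4N^2\kappa^2\,\hs_i\,\frac{y_i}{y_{j+1}}=4N^2\kappa^2\,\hs_{j+1}\Big(\frac{\hs_{j+1}}{\hs_i}\Big)^{2\ell-1}.
\]
Since $\hs_i>\Lambda\hs_{j+1}$, this proves \eqref{eq:freeze}.

\medskip\noindent\emph{Step 5: summation.}
On the support of $y^{(i_*)}$, all singular values are at most $\Lambda\hs_{j+1}$. Apply \eqref{eq:step} to this vector. Then apply \eqref{eq:freeze} for $i=1,\dots,i_*$, both with $\mu=N-j$ and with $\mu=N-j-1$. The result is
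\[
|E_{N-j}(y)-E_{N-j-1}(y)|\leq2\Lambda\big(1+4N^3\kappa^2\Lambda^{-2\ell}\big)\hs_{j+1}.
\]
Choose $\Lambda^{2\ell}=8\ell N^3\kappa^2$. The bracket is then $1+1/(2\ell)\leq e^{1/(2\ell)}$, and $8e<22$. Summing in \eqref{eq:error} and maximizing over $u$, $v$ and $z\in\T$ proves c).
\end{proof}

\section{Proof of Proposition \ref{prop:passive}}\label{app:passive}
\begin{proof}
Keep the notation of Appendix \ref{app:formula}, with $Y=X^{-1}$ and $|z|\leq1$. The matrix $XT$ has its spectrum in the open right half-plane, because its inverse $RY$ is similar to $YR$. So for $\re\zeta\geq0$ we may define
\[
x=(T+\zeta Y)^{-1}Bu,\qquad G(\zeta)=D+zC(T+\zeta Y)^{-1}B.
\]
Then $A(zx)+Bu=(\eye+\zeta Y)x$ and $C(zx)+Du=G(\zeta)u$. Inequality \eqref{eq:brl}, with $Q=\Sigma$, gives
\[
\sum_i\hs_i|1+\zeta y_i|^2|x_i|^2+\|G(\zeta)u\|^2\leq\sum_i\hs_i|x_i|^2+1.
\]
Since $|1+\zeta y_i|\geq1$, we get $\|G(\zeta)u\|\leq1$. Letting $\zeta\to\infty$ gives $\|Du\|\leq1$.

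Let $|\lambda|>1$. The polynomial $\zeta\mapsto\det(\zeta\eye+XT)\big(\lambda-v^*G(\zeta)u\big)$ has degree $N$ and no zeros with $\re\zeta\geq0$. By Lemma \ref{lem:halfplane}, none of its coefficients vanishes. By \eqref{eq:rankone} and Step 3, the coefficient of $\zeta^{N-\nu}$ is $\lambda q-v^*pu$. Hence $v^*Hu\neq\lambda$, and so $|v^*Hu|\leq1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:analytic}}\label{app:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use $N=nm$ states. Let $A$ be the lower block shift with blocks of size $m$, let $B$ be the first block column of the identity, and put $C=(h_1\ \cdots\ h_n)$ and $D=h_0$. This realizes $\Hd$. Its observability matrix is $\Gamma$, restricted to the first $n$ block rows and columns. For $\eta_0>0$ set
\[
r=e^{-1/(2\ell n)},\qquad P=\diag\big(\eye,r^{-2}\eye,\dots,r^{-2(n-1)}\eye\big),\qquad Q=\Gamma^*\Gamma+\eta_0^2\eye.
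\]
We have $APA^*=\diag(0,\eye,\dots,r^{-2(n-2)}\eye)$, $A^*\Gamma^*\Gamma A+C^*C=\Gamma^*\Gamma$ and $A^*A\preceq\eye$. These give \eqref{eq:lyap}. The product $PQ$ has degree at most $2d$. Moreover,
\[
\hs_j\leq r^{-n}(\sigma_j+\eta_0)=e^{1/(2\ell)}(\sigma_j+\eta_0),\qquad\kappa=\coth\frac1{4\ell n}\leq1+4\ell n\leq5\ell n.
\]
Since $22\cdot25\,e<1500$, Theorem \ref{thm:formula} gives \eqref{eq:fir} once $\eta_0$ is small enough.

For a), take $\ell$ to be a large absolute multiple of $\varepsilon^{-1}\log(2nm/\varepsilon)$, rounded up. For b), put $x=\log(nm)/\log K\geq1$ and $\ell=\max\{25,\lceil5x\rceil\}\leq25x$. Then $1500\ell^3\leq2^\ell\leq K^\ell$ and $(nm)^5\leq K^\ell$, while $2(\ell+1)\leq52x$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:analytic}]
The set $U$ contains a product of Bernstein ellipses around $[0,1]^k$. Truncating Chebyshev series therefore gives polynomials $\tilde h_i$ of degree $d$ with
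\[
\|h_i-\tilde h_i\|\leq C_0\rho_0^{\,d}\sup_U\|h_i\|\qquad\text{on }[0,1]^k,
\]
where $C_0$ and $\rho_0<1$ depend only on $U$. Use these for $i\leq n$, and put $\tilde h_i=0$ for $i>n$.

The Hankel matrix of $hz^i$ has nuclear norm at most $im\|h\|$. So replacing $\Hd$ by $\sum_i\tilde h_iz^i$ changes both the transfer function and its tail by at most
\[
m\sum_{i\geq0}(i+1)\|h_i-\tilde h_i\|.
\]
This is at most $\eta/5$ with $d=O(\log(1/\eta))$, where $n=O(1/\eta)$ in case a) and $n=O(\log(1/\eta))$ in case b). If $\nu>n$, the polynomial is itself the required model. Otherwise apply Theorem \ref{thm:upper}a) to it, with $\eta/5$ in place of $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
For $|w|<1$ let $b_w(z)=(z-w)/(1-\bar wz)$. An \emph{exterior} pole of a rational function is a pole outside the closed unit disk. We write it as $1/\bar a$ with $|a|<1$, where $a=0$ stands for infinity. Poles are counted with multiplicity. By Kronecker's theorem \cite{peller}, if a rational function has no poles on $\T$, then the Hankel matrix of its Fourier coefficients of positive index has rank equal to its number of exterior poles.

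\begin{lemma}\label{lem:poles}
Let $f$ be rational of degree at most $\bar\nu$, with $|f-b_w^\mu|\leq1/2$ on $\T$. Then at least $\mu$ of its exterior poles $1/\bar a$ satisfy $|1-\bar aw|\leq80\mu\bar\nu(1-|w|)$.
\end{lemma}
\begin{proof}
The function $\tilde f=f\circ b_w^{-1}$ satisfies $|\tilde f-z^\mu|\leq1/2$ on $\T$. Its exterior poles correspond to the points $a'=b_w(a)$. Call such a point \emph{far} if $1-|a'|<\epsilon$, where $\epsilon=1/(20\mu\bar\nu)$.

Let $\mathcal{B}$ be the Blaschke product whose zeros are the far points, normalized by $\mathcal{B}(0)>0$. In $L^2(\T)$ with normalized measure,
\[
\|1-\mathcal{B}\|_2^2=2-2\mathcal{B}(0)\leq2\bar\nu\epsilon.
\]
The exterior poles of $\tilde f/\mathcal{B}$ are those of $\tilde f$ that are not far. On $\T$,
\[
\tilde f/\mathcal{B}=z^\mu+(\tilde f-z^\mu)+\tilde f\,(\bar{\mathcal{B}}-1).
\]
Consider the leading $\mu\times\mu$ Hankel matrices of the three terms. The first is a permutation matrix. The second has norm at most $1/2$. The third has Frobenius norm at most $\sqrt\mu\cdot\frac32\sqrt{2\bar\nu\epsilon}<1/2$. Their sum is invertible, so at least $\mu$ points are not far. For each of these, using $1-|a|\leq|1-\bar aw|$,
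\[
\epsilon\leq1-|a'|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2}\leq\frac{4(1-|w|)}{|1-\bar aw|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
\mu=\lfloor\nu/4\rfloor,\quad\bar\nu=2L\nu,\quad G=192L,\quad\rho=1-n^{-3/5},\quad\eta=\frac1{32K\nu}.
\]
Note that $\bar\nu\leq16L\mu$. For $g=1,\dots,G$ put $w_g=\rho e^{2\pi\jj g/G}$.

\medskip\noindent\emph{Step 1: the target.}
On the circle $u\in[-\pi,\pi]$ consider the sets
\[
S_g=\Big\{g-1\leq\tfrac{G|u|}\pi\leq g\Big\},\qquad S_g'=\Big\{g-\tfrac34\leq\tfrac{G|u|}\pi\leq g-\tfrac14\Big\}.
\]
Let $\phi_g$ be the convolution of the indicator of $S_g$ with the probability kernel proportional to $\cos^{2M}(u/2)$. The mass of this kernel outside $|u|\leq\pi/(4G)$ is at most $(2M+1)\cos^{2M}(\pi/(8G))$. This is at most $\eta$ for some integer $M\leq C_L\log(K\nu)$.

The $\phi_g$ are even nonnegative trigonometric polynomials of degree at most $M$, and their sum is one. We have $\phi_g\geq1-\eta$ on $S_g'$. At every $u$, all but two of them have total at most $\eta$.

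Put $j_0=\lfloor d/M\rfloor\geq d/(2M)$ and $\vartheta=(1+\cos t)/2$, and define
\[
F(z,\vartheta)=\sum_{g=1}^G\phi_g(j_0t)\,b_{w_g}(z)^\mu.
\]
This is a polynomial of degree at most $d$ in $\vartheta$. Let $F_n$ be its Taylor polynomial of degree $n$ in $z$. On the circle $|z|=1+(1-\rho)/2$ we have $|b_{w_g}|\leq3$. By Cauchy's estimates, both $\|F-F_n\|_\infty$ and the nuclear norm of the Hankel matrix of $F-F_n$ are at most
\[
3^\mu\sum_{i>n}i\,\big(1+\tfrac12n^{-3/5}\big)^{-i}\leq\eta.
\]
The last inequality holds for all large $n$, because $\mu\leq n^{1/5}$ and $1/\eta\leq32n^2$.

The Hankel matrix of $b_{w_g}^\mu$ has rank $\mu$ and norm at most one. So the Hankel matrix of $F_n$ is within nuclear distance $\eta\mu+\eta\leq\eta\nu$ of a matrix of rank at most $2\mu$. Write $F_n=H'+\jj H''$, where $H'$ and $H''$ have real coefficients. Taking real and imaginary parts of the entries at most doubles the rank and does not increase the nuclear norm. Hence both $H'$ and $H''$ have $\tau_\nu\leq\eta\nu$, and both satisfy a).

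Suppose that both have approximants as in b), with parameter degree $\delta$. We prove \eqref{eq:lower} for this $\delta$, which shows that one of the two is the required $\Hd$. Adding the two approximants gives $p$ and $q\not\equiv0$, of degree at most $\bar\nu$ in $z$ and $2\delta$ in $\vartheta$, with $|qF_n-p|\leq|q|/4$. We disregard the finitely many $t$ for which $q(\cdot,\vartheta)\equiv0$. Since $3\eta\leq1/4$,
\begin{equation}\label{eq:active}
\|p/q-b_{w_g}^\mu\|_\infty\leq1/2\qquad\text{whenever }j_0t\in S_g'\pmod{2\pi}.
\end{equation}

\medskip\noindent\emph{Step 2: the poles must move.}
Let $\omega_w$ be the Poisson measure of $w$ on $\T$. Define
\begin{equation}\label{eq:Phi}
\Phi_g(t)=\int_\T\log|q(z,\vartheta)|\,(d\omega_0-d\omega_{w_g})(z)=-\sum_i\log|1-\bar a_iw_g|.
\end{equation}
Here the $a_i$ are the zeros of $q(\cdot,\vartheta)$, with the exterior ones reflected into the disk. There are at most $\bar\nu$ of them. Since $\prod_g(1-\bar aw_g)=1-(\bar a\rho)^G$ has modulus at least $1-\rho$,
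\begin{equation}\label{eq:budget}
\sum_g\Phi_g(t)\leq\tfrac35\bar\nu\log n\leq\tfrac{48}5L\mu\log n.
\end{equation}

Each term in \eqref{eq:Phi} is at least $-\log2$. If $j_0t\in S_g'$, then by \eqref{eq:active} and Lemma \ref{lem:poles} at least $\mu$ exterior poles of $p/q$ satisfy
\[
|1-\bar aw_g|\leq80\mu\bar\nu\,n^{-3/5}\leq40L\,n^{-1/5}.
\]
For $n\geq C_L$ this bound is less than one. So these poles are finite, and they are zeros of $q$. Therefore, if $C_L$ is large enough,
\begin{equation}\label{eq:large}
\Phi_g(t)\geq\mu\big(\tfrac15\log n-\log(40L)-16L\log2\big)\geq\tfrac1{10}\mu\log n\qquad(j_0t\in S_g').
\end{equation}

Let $\mathbf{1}_g(t)$ be the indicator of $j_0t\in S_g'$, and let $\langle\cdot\rangle$ denote the mean over $t\in[-\pi,\pi]$. Then $\langle\mathbf{1}_g\rangle=1/(2G)$. By \eqref{eq:budget} and \eqref{eq:large},
\begin{equation}\label{eq:osc}
\sum_g\Big\langle\Phi_g\cdot\big(\mathbf{1}_g-\tfrac1{2G}\big)\Big\rangle\geq\Big(\frac1{20}-\frac{24L}{5G}\Big)\mu\log n=\frac{\mu\log n}{40}.
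\end{equation}

\medskip\noindent\emph{Step 3: motion costs degree.}
For any $\alpha\in\mathbb{C}$ and $j\neq0$, the $j$-th Fourier coefficient of $\log|e^{\jj t}-\alpha|$ has modulus at most $1/(2|j|)$. For all but finitely many $z$, the function $t\mapsto q(z,\vartheta)$ is a nonzero trigonometric polynomial of degree at most $2\delta$. Its modulus is a constant times at most $4\delta$ factors $|e^{\jj t}-\alpha|$. Integrating in \eqref{eq:Phi} shows that the $j$-th Fourier coefficient of $\Phi_g$ has modulus at most $4\delta/|j|$.

The set $S_g'$ consists of two arcs. So $\mathbf{1}_g-1/(2G)$ has Fourier coefficients only at $j=lj_0$ with $l\neq0$, and their moduli are at most $2/(\pi|l|)$. By Parseval's identity, each term on the left of \eqref{eq:osc} is at most
\[
\sum_{l\neq0}\frac{8\delta}{\pi j_0l^2}=\frac{8\pi\delta}{3j_0}\leq\frac{9\delta}{j_0}.
\]
Hence $\delta\geq j_0\mu\log n/(360G)$. Since $\mu\geq\nu/8$ and $j_0\geq d/(2C_L\log(K\nu))$, this proves \eqref{eq:lower}.
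\end{proof}
\end{appendices}

\begin{thebibliography}{99}\small
\bibitem{baur} U. Baur and P. Benner, \emph{Modellreduktion f\"ur parametrisierte Systeme durch balanciertes Abschneiden und Interpolation}, at--Automatisierungstechnik, 57 (2009).
\bibitem{beck} C. L. Beck, J. Doyle, and K. Glover, \emph{Model reduction of multidimensional and uncertain systems}, IEEE Trans. Automat. Control, 41 (1996).
\bibitem{survey} P. Benner, S. Gugercin, and K. Willcox, \emph{A survey of projection-based model reduction methods for parametric dynamical systems}, SIAM Rev., 57 (2015).
\bibitem{bradde} T. Bradde, S. Grivet-Talocia, A. Zanco, and G. C. Calafiore, \emph{Data-driven extraction of uniformly stable and passive parameterized macromodels}, IEEE Access, 10 (2022).
\bibitem{carlucci} A. Carlucci, \emph{Stability enforcement in multivariate rational approximation of parametric transfer functions}, arXiv:2605.24215, 2026.
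\bibitem{paaa} A. Carracedo Rodriguez, L. Balicki, and S. Gugercin, \emph{The p-AAA algorithm for data-driven modeling of parametric dynamical systems}, SIAM J. Sci. Comput., 45 (2023).
\bibitem{choe} Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, \emph{Homogeneous multivariate polynomials with the half-plane property}, Adv. Appl. Math., 32 (2004).
\bibitem{deshpande} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput., 2 (2006).
\bibitem{enns} D. F. Enns, \emph{Model reduction with balanced realizations: An error bound and a frequency weighted generalization}, Proc. 23rd IEEE Conf. Decision and Control, 1984.
\bibitem{glover} K. Glover, \emph{All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984).
\bibitem{gosea} I. V. Gosea, S. Gugercin, and B. Unger, \emph{Parametric model reduction via rational interpolation along parameters}, arXiv:2104.01016, 2021.
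\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{hinrichsen} D. Hinrichsen and A. J. Pritchard, \emph{An improved error estimate for reduced-order models of discrete-time systems}, IEEE Trans. Automat. Control, 35 (1990).
\bibitem{ionita} A. C. Ionita and A. C. Antoulas, \emph{Data-driven parametrized model reduction in the Loewner framework}, SIAM J. Sci. Comput., 36 (2014).
\bibitem{kressner} D. Kressner and H. Y. Lam, \emph{Randomized low-rank approximation of parameter-dependent matrices}, arXiv:2302.12761, 2023.
\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math., 182 (2015).
\bibitem{peller} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.
\bibitem{sou} K. C. Sou, A. Megretski, and L. Daniel, \emph{A quasi-convex optimization approach to parameterized model order reduction}, IEEE Trans. Comput.-Aided Design Integr. Circuits Syst., 27 (2008).
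\bibitem{triverio} P. Triverio, S. Grivet-Talocia, and M. S. Nakhla, \emph{A parameterized macromodeling strategy with uniform stability test}, IEEE Trans. Adv. Packag., 32 (2009).
\bibitem{wittmuess} P. Wittmuess, C. Tarin, A. Keck, E. Arnold, and O. Sawodny, \emph{Parametric model order reduction via balanced truncation with Taylor series representation}, IEEE Trans. Automat. Control, 61 (2016).
\bibitem{wood} G. D. Wood, P. J. Goddard, and K. Glover, \emph{Approximation of linear parameter-varying systems}, Proc. 35th IEEE Conf. Decision and Control, 1996.
\end{thebibliography}

\end{document}
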